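# POLICY IMPROVEMENT IN RECURRENT DENUMERABLE DECISION PROCESSES—A SHORT PROOF OF DERMAN'S THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note deals with the long-run control of a system whose states form a denumerable set $I$. In state $i$ the controller chooses one of $K_i$ decisions. Decision $k$ costs $w_{ik}$ and, whatever the earlier history, leads to state $j$ with probability $q_{ij}(k)$.

Let $C$ be the class of all rules for choosing decisions, including randomized and history-dependent ones. Write $Y_t$ and $W_t$ for the state and the cost at time $t$, and put

$$Q_{T,R}(i)=(T+1)^{-1}\sum_{t=0}^{T}E_R(W_t\mid Y_0=i),\qquad Q_R(i)=\limsup_{T\to\infty}Q_{T,R}(i).$$

A rule is *optimal* if it minimizes $Q_R(i)$ over $C$ for every $i$.

Let $C''$ be the class of rules that always make one fixed decision $R(i)$ in state $i$. A sequence in $C''$ converges to $R$ if, at each state, its decisions eventually equal that of $R$. For $R\in C''$ and a bounded function $v$ on $I$, put

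$$w_R(i)=w_{iR(i)},\qquad P_R(i,j)=q_{ij}(R(i)),\qquad L_Rv=w_R+P_Rv.$$

Inequalities and limits of functions are meant pointwise.

Derman [2] works with the following conditions, which we letter as he does.

(A) Every $K_i$ is finite.

(B) The costs $w_{ik}$ are bounded.

(C) Every $P_R$, $R\in C''$, is irreducible and positive recurrent.

(E) Each $R\in C''$ has a number $g^R$ and a function $v^R$ satisfying

$$g^R+v^R=L_Rv^R, \tag{1}$$

and one constant $M$ bounds all the $|g^R|$ and $|v^R(i)|$.

(F) For each $j$, the stationary probability of $j$ under $P_R$ is bounded away from zero as $R$ ranges over $C''$.

His condition (D), that (1) has a bounded solution, is contained in (E).

The *policy improvement procedure*, which originates with Howard [7], starts from any $R_1\in C''$. Writing $g_n=g^{R_n}$ and $v_n=v^{R_n}$, it takes $R_{n+1}(i)$ to be any $k$ that minimizes $w_{ik}+\sum_j q_{ij}(k)v_n(j)$. Equivalently,

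$$L_{R_{n+1}}v_n\le L_Rv_n\qquad\text{for all }R\in C''. \tag{2}$$

The culminating result of [2], Theorem 4, states that under (A)–(F) this procedure converges to an optimal rule. The convergence established there is that of the costs $g_n$ and of a subsequence of the rules. Section 2 shows that the theorem must be read in this way.

Derman's proof expresses $g_n-g_{n+1}$ as a stationary average of the improvements made at the individual states. It then uses (F) to make each improvement tend to zero. Later treatments of other models, such as Federgruen and Tijms [3], Hordijk and Puterman [6], Hernández-Lerma and Lasserre [5] and Meyn [9], also work with the stationary distributions of the iterates.

The proof given here uses no stationary distribution and no ergodic theorem. We first pass to the limit, along *pairs* of consecutive iterates. Only one Markov chain then has to be examined, and a telescoping sum suffices. Accordingly, (C) and (F) can be replaced by the weaker condition

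(C₀) $\sum_{t=0}^{\infty}P_R^t(i,i)=\infty$ for all $i\in I$ and $R\in C''$.

A state is recurrent if and only if this series diverges (Chung [1]), so (C) implies (C₀). We use nothing else from Markov chain theory in the proof, which occupies Sections 3 and 4 and does not depend on Section 2.

**2. Counterexamples.** The first example satisfies (A)–(F) and produces no ties, yet the full sequence $\{R_n\}$ does not converge.

Let $I=\{s,0,1,2,\dots\}$, and let $\mu$ be a probability distribution giving positive mass to every state. Put $q_{ij}(k)=\frac12\mu_j+\frac12a_{ij}(k)$, where the transition probabilities $a_{ij}(k)$ and the costs are as follows.

- State $0$ has one decision, with $a_{00}(1)=1$ and cost $-\frac12$.
- At a state $i\ge1$, decision 1 has $a_{ii}(1)=1$ and cost $0$. Decision 2 has $a_{i,i-1}(2)=1$ and cost $4^{-i}$.
- At $s$, decision $k\in\{1,2\}$ has $a_{s,2m+k}(k)=2^{-m-1}$ for $m\ge0$, and cost $\frac12\sum_{j\ge1}a_{sj}(k)4^{-j}$.

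Conditions (A) and (B) are clear, and (C) and (F) follow from $q_{ij}(k)\ge\frac12\mu_j$. With $A_R(i,j)=a_{ij}(R(i))$, condition (E) is met by

$$v^R=\sum_{t\ge0}2^{-t}A_R^t\,w_R,\qquad g^R=\tfrac12\sum_j\mu_jv^R(j).$$

The procedure therefore minimizes $b_{ik}=w_{ik}+\frac12\sum_ja_{ij}(k)v_n(j)$ at each state.

Suppose $R_n$ makes decision 2 at $1,\dots,n$ and decision 1 at all larger integers. We choose $R_1$ to be of this form. Then $v_n(i)=-4^{-i}$ for $0\le i\le n$, and $v_n(i)=0$ for $i>n$. Hence

$$(b_{i1},b_{i2})=\begin{cases}(-\frac12\cdot4^{-i},\,-4^{-i}),&1\le i\le n,\\ (0,\,-4^{-i}),&i=n+1,\\ (0,\,4^{-i}),&i>n+1,\end{cases}$$

so $R_{n+1}$ has the same form with $n+1$ in place of $n$. At the remaining state,

$$b_{sk}=4^{-k-1}\sum_{m\ge0:\ 2m+k>n}32^{-m}>0.$$

Thus $b_{s2}=b_{s1}/4$ for even $n$, and $b_{s2}=8b_{s1}$ for odd $n$. The decision at $s$ alternates forever.

The second example, of a familiar kind, shows that recurrence cannot simply be omitted when ties are broken arbitrarily. There are two states. In each, one may stay at cost 1 or switch at cost 0.

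The rule (switch, stay) solves (1) with $g=1$ and $v=(0,1)$, and (2) allows (stay, switch) as its successor. By symmetry the procedure may alternate between these two rules, each of average cost 1. Always switching costs 0. The two constant rules solve (1) with $v=0$, so (A), (B) and (E) hold.

**3. Sufficient conditions.** We need the standard test for optimality, which is Theorem 1 of [2]. The argument below is that of Ross [11] and is included for completeness.

THEOREM 1. *Assume* (A) *and* (B). *Let a number $g$, a bounded function $v$ and a rule $R^*\in C''$ satisfy*

$$g+v=L_{R^*}v\le L_Rv\qquad\text{for all }R\in C''. \tag{3}$$

*Then, for every $i\in I$ and $R\in C$,*

$$\lim_{T\to\infty}Q_{T,R^*}(i)=g\le\liminf_{T\to\infty}Q_{T,R}(i).$$

*In particular, $R^*$ is optimal.*

PROOF. By (3), $w_{ik}+\sum_jq_{ij}(k)v(j)\ge g+v(i)$ for all $i$ and $k$. For any $R\in C$, conditioning on the state and decision at time $t$ gives

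$$E_RW_t\ge g+E_Rv(Y_t)-E_Rv(Y_{t+1}),$$

with equality for $R=R^*$. Average over $t=0,\dots,T$. The terms in $v$ telescope and contribute at most $2\sup|v|/(T+1)$ in absolute value. ∎

**4. Improvement and convergence.** We now prove the main result.

THEOREM 2. *Assume* (A), (B), (C₀) *and* (E). *Let $\{R_n\}$ be produced by the policy improvement procedure from any $R_1\in C''$, with ties broken in any way. Then $\{g_n\}$ is non-increasing with a finite limit $g$, and $\{R_n\}$ has a limit point in $C''$. Every limit point $R^*$ satisfies* (3) *with this $g$ and some bounded $v$. Hence it is optimal over $C$, with average cost $g$.*

PROOF. *The costs converge.* By (1) and (2),

$$g_n+v_n\ge L_{R_{n+1}}v_n,\qquad g_{n+1}+v_{n+1}=L_{R_{n+1}}v_{n+1}.$$

Subtracting, and writing $h_n=v_n-v_{n+1}$, we get

$$g_n-g_{n+1}+h_n\ge P_{R_{n+1}}h_n\ge\inf h_n.$$

Taking the infimum of the left side gives $g_n\ge g_{n+1}$. Since $g_n\ge-M$, the limit $g$ is finite.

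*Passage to the limit.* The set $C''\times[-M,M]^I$ is a countable product of finite sets and compact intervals, so it is sequentially compact. On this set $(L_Rv)(i)$ is continuous in $(R,v)$. Indeed, along a convergent sequence the decision at $i$ is eventually constant, and dominated convergence applies.

In particular $\{R_n\}$ has limit points. Let $R^*$ be any one of them, and choose a sequence of indices $n$ along which

$$(R_n,v_n)\to(R^*,v)\qquad\text{and}\qquad(R_{n+1},v_{n+1})\to(S,u)$$

for some $v$, $S$ and $u$. In the limit, (1) and (2) become

$$g+v=L_{R^*}v,\qquad g+u=L_Su,\qquad L_Sv\le L_Rv\quad\text{for all }R\in C''. \tag{4}$$

*No improvement remains.* Put $e=g+v-L_Sv$ and $h=v-u$. The first and third relations in (4) give $e\ge0$. The second gives $e=h-P_Sh$. Therefore, for every $i$ and $T$,

$$e(i)\sum_{t=0}^{T}P_S^t(i,i)\le\sum_{t=0}^{T}(P_S^te)(i)=h(i)-(P_S^{T+1}h)(i)\le4M. \tag{5}$$

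By (C₀), $e(i)=0$. So $L_Sv=g+v$, and (4) yields (3). Theorem 1 completes the proof. ∎

Since (C) implies (C₀), Theorem 2 contains Derman's Theorem 4. Since (F) was not used, it also contains his Theorem 3, that under (A)–(E) some rule in $C''$ is optimal over $C$.

COROLLARY. *Under the conditions of Theorem 2, if $C''$ contains only one optimal rule, then the whole sequence $\{R_n\}$ converges to it.*

PROOF. A sequence in a compact metrizable space converges if it has only one limit point. ∎

**5. Remarks.** The shortest earlier proof of the convergence theorem known to us is Derman's, with Ross's argument substituted for his proof of Theorem 1. It shares with ours the test for optimality and the extraction of a subsequence. In addition it needs:

- the ergodic theorem for each chain $P_{R_n}$;
- an interchange of a Cesàro limit with an infinite sum, to obtain the formula for $g_n-g_{n+1}$ (his Lemma 1);
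- a lower bound on stationary probabilities, uniform in $n$, to show that the improvements vanish (his Lemma 2).

Here these steps are replaced by one infimum and the line (5), and his separate existence proof becomes unnecessary. The saving arises because the two equations in (4) have the *same* constant $g$. This makes $e$ exactly of the form $h-P_Sh$, so that its expected total over all time is finite. Before the limit there is an extra term $g_n-g_{n+1}$, and it is this term that leads to long-run averages.

The individual tools are classical. Subtracting successive evaluation equations goes back to Howard [7]. Following a convergent subsequence together with its successors is the device behind Zangwill's convergence theorem for descent algorithms [12]. Line (5) is the usual proof that a bounded superharmonic function of a recurrent chain is harmonic; see Kemeny, Snell and Knapp [8]. What this note contributes is their combination into a proof of Derman's theorem, together with the first example of Section 2.

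Two earlier results bear on the hypotheses. Fisher [4] showed that (A) and (C) already force a form of ergodicity uniform over all rules, so we claim no priority for doing without (F) when (C) holds. The present proof needs no such uniformity, either as a hypothesis or as a lemma. Ross [10] obtained the existence of an optimal rule by letting a discount factor tend to one, assuming uniformly bounded differences of the optimal discounted costs. That method needs no recurrence, but it does not address convergence of the procedure.
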